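# The Dwell-Time Exponent of Delay-Tolerant Gradient Tracking over Switching Undirected Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented-consensus methods such as DTAC-ADDOPT allow a multi-agent network to optimize despite fixed link delays, and they are also run over switching topologies. This paper determines how slow the switching must be for them to remain efficient. We consider at most $n$ agents with symmetric stochastic weights bounded below, a graph that is connected at every step, and fixed reciprocal delays of at most $\tau\ge1$. Each topology is kept for at least $D$ steps. In the worst case, the consensus gap and the smallest push-sum weight both equal

$$\exp\big(-\Theta(n\phi)+O(\tau+\ln n)\big),\qquad \phi\asymp\frac{\tau^2}{\tau+D}+\sqrt{\frac{\tau\ln(1+\tau)}{\tau+D}} .$$

For fixed curvature bounds $s<l$, the same formula gives the largest safe constant step-size of DTAC-ADDOPT and one minus its best guaranteed convergence factor. For fixed $\tau$, convergence time polynomial in $n$ is therefore guaranteed exactly when $D=\Omega(n^2/\ln^2 n)$. The slow example alternates between two trees of maximum degree three. The matching guarantee uses a logarithmic potential.

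**Keywords:** time-delay, dwell time, distributed optimization, augmented consensus, lower bounds

## 1. Introduction

Latency and changes of topology are two basic imperfections of a computing network. Under symmetric weights, either one alone has a moderate cost. Switching without delay leaves averaging and gradient tracking polynomial in the number of agents [2, 3]. Fixed delays on a fixed graph reduce the gap of the reversibilized augmented chain by a polynomial factor [4]. When both are present, the available guarantees are exponential in the product of the network size and the delay bound [5, 6]. One would expect slow switching to restore the behavior of a fixed graph. We find the rate at which it does.

### 1.1. Problem and Contributions

The agents solve

$$\min_{\mathbf z}F(\mathbf z)=\sum_i f_i(\mathbf z),$$

where each $f_i$ is $s$-strongly convex with an $l$-Lipschitz gradient, and $0<s<l$. Doostmohammadian, Kasagatta Ramesh and Aghasi [1] combine ADD-OPT [7] with delayed ratio consensus [8] to obtain DTAC-ADDOPT; see also [9]. They estimate the delayed contraction factor $\sigma$ from the delay-free factor $\sigma_1$ by $\sigma\le\sigma_1^{1/(1+\tau)}$, and ask for the exact relation. Their Corollary 1 carries the consensus argument over to switching networks, which they also simulate.

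We bound how good any such result can be under switching. For the symmetric networks of Section 2, we prove upper and lower bounds whose exponents agree up to constant factors and an additive $O(\tau+\ln n)$, for all $n$, $\tau$ and $D$. The exponent per agent has three regimes.

| Dwell time | Order of $\phi$ |
|---|---|
| $D\le\tau$ | $\tau$ |
| $\tau\le D\le\tau^3/\ln(1+\tau)$ | $\tau^2/D$ |
| $D\ge\tau^3/\ln(1+\tau)$ | $\sqrt{\tau\ln(1+\tau)/D}$ |

The classical exponent $n\tau$ is thus attained in the first regime and can be improved in the others. To our knowledge, neither the lower bound nor the improved guarantee was known.

The closest earlier examples are those of Cao, Spielman and Morse, presented in [10], and of Avin, Koucký and Lotker [11]. They obtain exponential times without delays, using weights that are not doubly stochastic and a graph that changes at every step. The transport mechanism in our example is that of a flashing ratchet [12]. Our potential follows Nash's use of the mean logarithm of a density [13]. Lemma 3 was suggested by the Marcus–Newman permanent inequality [14].

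### 1.2. Applications

**Choosing a reconfiguration rate.** For fixed $\tau$ we have $n\phi\asymp n/\sqrt D$. Worst-case convergence time is then polynomial in $n$ if and only if $D=\Omega(n^2/\ln^2n)$.

**Comparing $\sigma$ with $\sigma_1$.** Our networks satisfy $1-\sigma_1\ge c/n^2$, while $1-\sigma$ can be $e^{-\Omega(n)}$ for any fixed $\tau$ and $D$. Hence the estimate $\sigma\le\sigma_1^{1/(1+\tau)}$ does not extend to switching networks. Nor does any lower bound on $1-\sigma$ that is polynomial in $1-\sigma_1$ and $1/\tau$.

**Comparing time-scales.** Agents that know $\tau$ can spend $\tau+1$ steps on each delay-free iteration and obtain the polynomial rate of [3]. Our lower bound concerns the single time-scale method, which can be exponentially slower than this.

### 1.3. Paper Organization

Section 2 sets up the model. Section 3 states the theorems and reduces them to a potential inequality and an example. Section 4 proves the inequality, and Section 5 builds the example. Section 6 concludes.

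### 1.4. Notations

Fix $0<a\le1/4$. The letters $c$ and $A$ denote positive constants that depend only on $a$ and may change between lines. We write $\asymp$ for equality up to such constants. For integers $n\ge2$ and $\tau,D\ge1$, put

$$m=\lceil D/\tau\rceil,\qquad \phi=\frac{\tau}{m}+\sqrt{\frac{\ln(1+\tau)}{m}},\qquad \Lambda=\ln(1+\tau)+\min\{\tau,\tau^2/m\}.$$

Then $\ln2\le\Lambda\le2\tau$. Treating $m\le\tau$ and $m>\tau$ separately gives

$$\phi\asymp\max\{\Lambda/m,\sqrt{\Lambda/m}\}.\tag{1}$$

The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the sum of the Euclidean norms of the blocks of a stacked vector. Inequalities between vectors or matrices are entrywise.

## 2. Preliminaries

### 2.1. Algebraic Graph Theory

The weight of the link from $j$ to $i$ at step $k$ is $C_{k,ij}$.

**Assumption 1.** Each $C_k$ is symmetric, stochastic and irreducible. Its diagonal entries and all its nonzero entries are at least $a$.

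**Assumption 2.** The steps can be divided into consecutive intervals of length at least $D$, on each of which $C_k$ is constant.

By subdividing, we may take these intervals to have lengths in $[D,2D)$. We call them *stages*.

### 2.2. Augmented Formulation

**Assumption 3.** The delays are time-invariant integers with $0\le\tau_{ij}=\tau_{ji}\le\tau$ and $\tau_{ii}=0$.

A network with at most $n$ agents is *admissible* if it satisfies Assumptions 1–3.

The column-stochastic augmented matrix $\overline C_k$ moves a particle among the states $(i,r)$ with $0\le r\le\tau$. From $(j,0)$ it moves to $(i,\tau_{ij})$ with probability $C_{k,ij}$. From $(i,r)$ with $r\ge1$ it moves to $(i,r-1)$. The particle is *at agent $i$* in state $(i,0)$ and *in transit* otherwise. A move from an agent to itself is a *hold*.

Let $\delta(P)$ be the operator norm of $P$ on zero-sum vectors with respect to $\|\cdot\|$, and define

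$$\sigma=\limsup_{k\to\infty}\delta(\overline C_{k-1}\cdots\overline C_0)^{1/k}.$$

On a fixed network, $\sigma$ is the second largest eigenvalue modulus of $\overline C$.

For a fixed matrix $C$, let $K_t(i,j)$ be the probability that a particle starting at agent $j$ is at agent $i$ after $t$ steps. Reversing a walk preserves its weight and its duration, so $K_t$ is symmetric. Moreover,

$$K_{t+t'}\ge K_tK_{t'},\qquad K_1\ge aI.$$

## 3. The Main Results

With a constant step-size $\alpha>0$, DTAC-ADDOPT is

$$\begin{aligned}
\mathbf x_{k+1,i}&=\sum_jC_{k-\tau_{ij},ij}\,\mathbf x_{k-\tau_{ij},j}-\alpha\mathbf g_{k,i},\\
y_{k+1,i}&=\sum_jC_{k-\tau_{ij},ij}\,y_{k-\tau_{ij},j},\qquad \mathbf z_{k,i}=\mathbf x_{k,i}/y_{k,i},\\
\mathbf g_{k+1,i}&=\sum_jC_{k-\tau_{ij},ij}\,\mathbf g_{k-\tau_{ij},j}+\nabla f_i(\mathbf z_{k+1,i})-\nabla f_i(\mathbf z_{k,i}).
\end{aligned}$$

Initially $y_{0,i}=1$ and $\mathbf g_{0,i}=\nabla f_i(\mathbf z_{0,i})$. Terms with a negative time index vanish. Hats denote augmented vectors, which include the messages in transit.

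A message is weighted when it is sent, as in the augmented matrix of [1]. The agent-level formulas in [1] index the weight by the reception time instead. The two conventions agree on a fixed graph, but the second need not conserve mass under switching.

For suitable constants $c_1,c_2>0$ that depend only on $a$, set

$$\varepsilon_-=e^{-c_2(n\phi+\tau+\ln n)},\qquad \varepsilon_+=e^{-c_1n\phi+c_2(\tau+\ln n)}.$$

**Theorem 1 (consensus).**

(a) Every admissible network satisfies $1-\sigma\ge\varepsilon_-$ and $y_{k,i}\ge\varepsilon_-$ for all $k,i$.

(b) Some admissible network satisfies $1-\sigma\le\varepsilon_+$ and has an agent $i$ with $\limsup_ky_{k,i}\le\varepsilon_+$. If $\varepsilon_+<1$, it alternates periodically between two trees of maximum degree three.

**Theorem 2 (optimization).** Let $\mathbf z^*$ minimize $F$.

(a) If $\alpha\le\varepsilon_-s/l^2$, then $\max_i|\mathbf z_{k,i}-\mathbf z^*|=O((1-\alpha s\varepsilon_-)^k)$ for every admissible network, all costs and every initial point.

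(b) Let $\alpha>8\varepsilon_+/(l-s)$ and use the network of Theorem 1(b). For some $\eta\in[s,l]$, the scalar costs $f_i(z)=\eta z^2/2$ with $x_{0,i}=1$ produce unbounded iterates $z_{k,i}$.

(c) For $f_i(z)=sz^2/2$ and $x_{0,i}=1$, every admissible network and every $\alpha$ give

$$\sum_{k\ge0}\max_i|z_{k,i}|\ge\big(4\alpha s(\tau+1)\big)^{-1/2}.$$

Let $\rho(\alpha)$ be the supremum of $\limsup_k\max_i|\mathbf z_{k,i}-\mathbf z^*|^{1/k}$ over admissible networks, costs and initial points.

**Corollary 1.** $\;(s/l)^2\varepsilon_-^2\le1-\inf_\alpha\rho(\alpha)\le8s\varepsilon_+/(l-s)$.

*Proof.* The left inequality follows from Theorem 2(a). By Theorem 2(b), $\rho(\alpha)\ge1$ when $\alpha>8\varepsilon_+/(l-s)$. On a delay-free network, the instance in Theorem 2(c) has $z_{k,i}=(1-\alpha s)^k$. Hence $\rho(\alpha)\ge1-\alpha s$ for every $\alpha$. ∎

**Remark 1.** Corollary 1 concerns one step-size for the whole class. Parts (b) and (c) also cover a step-size tuned to the known two-tree network. Any such choice either diverges on some cost or has total error at least $\big((l-s)/(32s(\tau+1)\varepsilon_+)\big)^{1/2}$.

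If $D\ge n^2\tau^2$, then $n\phi\le2$. In that case Theorem 1(b) is trivial for large $c_2$, because $y_{k,i}\le n\le\varepsilon_+$. The guarantees follow from the case $D=n^2\tau^2$. We therefore assume $D\le n^2\tau^2$ from now on. Since $\varepsilon_-$ decreases in $n$, we also assume exactly $n$ agents when proving the guarantees.

The first three lemmas control the loss caused by a switch.

**Lemma 1.** On a fixed network, start the particle at an agent, and let $p(t)$ be the probability that it is at some agent at time $t$. If integers $j\ge0$ and $b\ge1$ satisfy $jb(\tau+1)\le t$, then

$$p(t+j)\ge e^{-j/(ab)}p(t)^2 .$$

*Proof.* The successive agents visited, holds included, form a Markov chain with matrix $C$. Call its law $\mathbb P$. Divide its first $jb$ moves into $j$ groups of $b$ moves. Define $\mathbb Q$ by forcing one independently and uniformly chosen move in each group to be a hold.

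Deleting the forced holds leaves a chain with law $\mathbb P$, and any $jb$ moves take at most $t$ steps. So the event $\mathcal E$ of being at an agent at time $t+j$ satisfies $\mathbb Q(\mathcal E)\ge p(t)$.

The density $d\mathbb Q/d\mathbb P$ is a product with one factor per group. Each factor averages $b$ variables $\mathbf 1[\text{hold}]/C_{ii}$, where $i$ is the current agent. Given the past, each variable has mean $1$ and variance at most $1/a$. Each factor therefore has conditional second moment at most $1+1/(ab)$. Cauchy–Schwarz gives $\mathbb Q(\mathcal E)^2\le e^{j/(ab)}\mathbb P(\mathcal E)$. ∎

**Lemma 2.**

(i) On an admissible network, the particle is at an agent at time $k$ with probability at least $a^\tau$, whatever its state at time $k-\tau$. All row sums of every $K_t$ are at least $a^\tau$.

(ii) If $D\ge100(\tau+1)$ and $t\ge D/9$, all row sums of $K_t$ are at least $e^{-A\Lambda}$.

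*Proof.* The particle is at an agent at one of any $\tau+1$ consecutive instants. Holding from the first such instant proves (i), since row sums and column sums of $K_t$ agree.

For (ii), put $b=\lfloor(t-\tau)/(\tau(\tau+1))\rfloor$. If $b=0$, then $m\le A\tau$. Hence $\Lambda\ge c\tau$, and (i) suffices.

Otherwise $b\ge\max\{1,cm/\tau\}$. Some $0\le j\le\tau$ has $p(t-j)\ge1/(\tau+1)$. Lemma 1 gives $p(t)\ge(\tau+1)^{-2}e^{-\tau/(ab)}\ge e^{-A\Lambda}$. ∎

**Lemma 3.** Let $D\ge100(\tau+1)$ and $t\ge D/4$. For every positive vector $w$ and every $\mu\in[0,1]^n$,

$$\sum_i\mu_i\ln(K_tw)_i\ge\sum_i\mu_i\ln w_i-An\Lambda .$$

*Proof.* Let $U$ be $K_{\lfloor t/2\rfloor}$ with its rows normalized to sum to one. Symmetry and Lemma 2(ii) give $K_t\ge e^{-A\Lambda}UU^\top$.

Put $\nu=U^\top\mu$. We have $(U^\top w)_j\ge\sum_i\mu_iU_{ij}w_i$ because $\mu\le\mathbf 1$. Two applications of Jensen's inequality give

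$$\sum_i\mu_i\ln(UU^\top w)_i\ge\sum_j\nu_j\ln(U^\top w)_j\ge\sum_j\nu_j\ln\nu_j+\sum_{i,j}\mu_iU_{ij}\ln w_i .$$

The right side is at least $-n/e+\sum_i\mu_i\ln w_i$. ∎

For any initial distribution of the particle, let $w_{t,i}$ be the probability that it is at agent $i$ at time $t$. Define

$$B_t=-\min_i\ln w_{t,i},\qquad \Phi_t=-\frac1n\sum_i\ln w_{t,i},\qquad \Psi_t=B_t+\Phi_t .$$

**Lemma 4.** Let $D\ge100(\tau+1)$. Consider a stage, with time shifted so that it runs from $0$ to $L$, and suppose $w_0>0$. Then

$$\Psi_L\le\max\{\Psi_*,\ \Psi_0-1\},\qquad \Psi_*=A(n\phi+\tau+\ln n).$$

The proof is in Section 4.

*Proof of Theorem 1(a).* We begin with the classical estimate. From any state, the particle can be at some agent after $\tau+1$ steps. In each further $\tau+1$ steps, connectivity and holds enlarge the set of possible agents until it contains them all. Every possible step has probability at least $a$. By the Markov property, the particle is at any prescribed agent, at any time at least $n(\tau+1)$ steps later, with probability at least $a^{n(\tau+1)}$.

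We claim that there are $T\le An\tau D$ and $\varepsilon=e^{-A(n\phi+\tau+\ln n)}\le1/2$ with the following property. From any state at any time, the particle is at any prescribed agent $T$ steps later with probability at least $\varepsilon$. We also claim that $y_{k,i}\ge\varepsilon$ for all $k,i$.

If $D<100(\tau+1)$, then $\phi\ge c\tau$. Both claims follow from the classical estimate and $y_{k,i}\ge a^k$.

Otherwise, the classical estimate gives $\Psi\le An\tau$ at the first stage boundary after $n(\tau+1)$ steps. By Lemma 4, $\Psi\le\Psi_*$ at every boundary from $An\tau$ stages later onward. Between boundaries, Lemma 2(i) loses at most a factor $a^\tau$. This proves the first claim. For the second, apply the same argument to $w=y/n$, which starts with $\Psi_0=2\ln n\le\Psi_*$.

Every product of $T$ consecutive augmented matrices thus has a row with all entries at least $\varepsilon$. It contracts zero-sum vectors by the factor $1-\varepsilon$. Consequently, some $Q$ with $n\le Q\le e^{A(n\phi+\tau+\ln n)}$ satisfies

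$$y_{k,i}\ge1/Q,\qquad \|\overline C_{k+t-1}\cdots\overline C_kv\|\le2(1-1/Q)^t\|v\|\tag{2}$$

for every zero-sum $v$, with scalar or vector blocks. ∎

Theorem 1(b) is proved in Section 5.

*Proof of Theorem 2(a).* We use the small-gain argument of [3], with (2) as input. Let $\bar{\mathbf x}_k$ and $\bar{\mathbf g}_k$ be the sums of the blocks of $\hat{\mathbf x}_k$ and $\hat{\mathbf g}_k$, divided by $n$. Conservation gives $\bar{\mathbf g}_k=\frac1n\sum_i\nabla f_i(\mathbf z_{k,i})$. Put

$$X_k=\|\hat{\mathbf x}_k-\hat y_k\otimes\bar{\mathbf x}_k\|,\qquad \Gamma_k=\|\hat{\mathbf g}_k-\hat y_k\otimes\bar{\mathbf g}_k\|/l,\qquad E_k=|\bar{\mathbf x}_k-\mathbf z^*|,$$

and $S_k=X_k+\Gamma_k+E_k$. Then $\sum_i|\mathbf z_{k,i}-\bar{\mathbf x}_k|\le QX_k$ and $\|\hat{\mathbf g}_k\|\le lQS_k$.

Up to an error of size $\alpha lQ(X_k+\Gamma_k)$, the update of $\bar{\mathbf x}_k$ is a gradient step on $F/n$. Its step-size is $\frac\alpha n\sum_iy_{k,i}\in[\alpha/Q,\alpha]$. Since $\alpha\le1/l$,

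$$E_{k+1}\le(1-\alpha s/Q)E_k+\alpha lQ(X_k+\Gamma_k).$$

The vectors measured by $X_k$ and $\Gamma_k$ evolve under $\overline C_k$ with zero-sum inputs. These inputs have norms at most $2\alpha lQS_k$ and $2Q(X_k+X_{k+1})+2\alpha lQS_k$, respectively.

Let $\varrho=1-\alpha s/(2Q)$. Write $X=\max_{k\le k_0}\varrho^{-k}X_k$, define $\Gamma$ and $E$ likewise, and put $S=X+\Gamma+E$. Summing geometric series with (2) gives

$$\begin{aligned}
X&\le2X_0+8\alpha lQ^2S,\\
\Gamma&\le2\Gamma_0+16Q^2X+8\alpha lQ^2S,\\
E&\le E_0+2(l/s)Q^2(X+\Gamma).
\end{aligned}$$

Hence $S\le102(l/s)Q^4S_0+432\alpha(l^2/s)Q^6S$. Choose $c_2$ so that $\varepsilon_-\le10^{-3}Q^{-6}$. Then $S$ is bounded independently of $k_0$. Finally, $|\mathbf z_{k,i}-\mathbf z^*|\le QS_k$. ∎

*Proof of Theorem 2(b).* Let $i$ be the agent in Theorem 1(b). By induction, $z_{k,i}$ is a polynomial in $\eta$ of degree $k$, with leading coefficient $\prod_{t=1}^k(-\alpha/y_{t,i})$.

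Pólya's theorem [15] says that a monic polynomial of degree $k\ge1$ has modulus at most $2b^k$ on a real set of measure at most $4b$. Take $b=(l-s)/8$. For each $k$, a subset of $[s,l]$ of measure at least $(l-s)/2$ satisfies

$$|z_{k,i}|\ge\prod_{t=1}^k\frac{\alpha(l-s)}{8y_{t,i}} .$$

Some $\eta$ lies in infinitely many of these subsets. The product tends to infinity. ∎

*Proof of Theorem 2(c).* Call the sum $Z$, and assume it is finite. The tracker recursion gives $\|\hat g_k\|\le2snZ$, so $\bar x_k\ge1-2\alpha sZk$.

Also, $\bar x_k$ is a convex combination of the values $z_{t,i}$ with $k-\tau\le t\le k$. Indeed, every message carries an $x$-value equal to its $y$-value times the sender's estimate. Therefore

$$(\tau+1)Z\ge\sum_{k\ge0}(1-2\alpha sZk)_+\ge\frac1{4\alpha sZ}.\qquad ∎$$

## 4. Convergence and Proof of Lemma 4

Write $C$ for the matrix of the stage and $h_{t,i}=\ln w_{t,i}$. For $0\le t\le t'\le L$ we have $w_{t'}\ge K_{t'-t}w_t$. For $\tau\le t<L$, all older messages have arrived, so

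$$w_{t+1,i}=\sum_jC_{ij}w_{t-\tau_{ij},j}.\tag{3}$$

**Step-I: a monotone functional.** Define

$$\mu^r_j=\sum_{i:\,\tau_{ij}\ge r}C_{ij}\in[0,1],\qquad G_t=\sum_{r=0}^\tau\langle\mu^r,h_{t-r}\rangle,\qquad \zeta_{t,ij}=h_{t-\tau_{ij},j}-h_{t+1,i}.$$

Telescoping and double stochasticity give $G_{t+1}-G_t=-\sum_{i,j}C_{ij}\zeta_{t,ij}$. By (3), $\sum_jC_{ij}e^{\zeta_{t,ij}}=1$. Hence

$$G_{t+1}-G_t=\sum_{i,j}C_{ij}\big(e^{\zeta_{t,ij}}-1-\zeta_{t,ij}\big)\ge a\sum_{C_{ij}>0}\psi(\zeta_{t,ij}),\tag{4}$$

where $\psi(u)=e^{-|u|}-1+|u|$. The function $\psi$ is even and convex, and $\psi(u)\ge\frac13\min\{u^2,|u|\}$.

**Step-II: imbalance forces growth.** Put

$$q=\Big\lfloor\frac{L}{9(\tau+1)}\Big\rfloor\ge cm,\qquad t_0=\lceil L/3\rceil,\qquad t_1=t_0+3q(\tau+1).$$

Divide $[t_0,t_1]$ into $q$ blocks $[t',t'']$ of length $3(\tau+1)$, and fix one block.

By Lemma 2(i), some agent $i_+$ has $w_{t',i_+}\ge a^\tau/n$. Since $w_L\ge K_{L-t''}w_{t''}$, the same lemma gives an agent $i_-$ with $w_{t'',i_-}\le a^{-\tau}e^{-B_L}$. Using $w_{t+1}\ge aw_t$, we obtain for any two times $t,\tilde t$ in the block

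$$h_{t,i_+}-h_{\tilde t,i_-}\ge\Delta:=B_L-\ln n-(8\tau+6)\ln(1/a).$$

Suppose $\Delta>0$, so that $i_+\ne i_-$. Take a simple path $i_+=i_0,\dots,i_\ell=i_-$ in the graph of $C$. Define time offsets by $o_0=0$ and

$$o_{j+1}=o_j\pm(1+\tau_{i_ji_{j+1}}),$$

with the plus sign exactly when $o_j\le0$. All offsets lie in $[-\tau,\tau+1]$.

For each of the $\tau+1$ integers $t\in[t'+\tau+1,t'+2\tau+1]$, the points $(t+o_j,i_j)$ remain in the block. Each increment of $h$ along them equals, up to sign, one of the terms $\zeta$ in (4). No term is used twice. By convexity, each of these $\tau+1$ paths contributes at least $\ell\psi(\Delta/\ell)\ge n\psi(\Delta/n)$. Summing over the blocks gives

$$G_{t_1}-G_{t_0}\ge aq(\tau+1)\,n\,\psi(\Delta/n).\tag{5}$$

**Step-III: return to equal weights.** The vectors $\mu^r$ depend on the current graph, so $G$ cannot be compared across stages. Lemma 3 removes this dependence.

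For $0\le r\le\tau$, both $t_0-r$ and $L-t_1+r$ are at least $D/4$. Lemma 3 gives

$$\langle\mu^r,h_{t_0-r}-h_0\rangle\ge-An\Lambda,\qquad \langle\mu^r,h_L-h_{t_1-r}\rangle\ge-An\Lambda .$$

Let $\bar\mu=\frac1{\tau+1}\sum_r\mu^r$. Averaging over $r$ and using (5),

$$\langle\bar\mu,h_L-h_0\rangle\ge aqn\,\psi(\Delta/n)-An\Lambda .$$

Lemma 3 also gives $\langle\mathbf 1-\bar\mu,h_L-h_0\rangle\ge-An\Lambda$, and Lemma 2(ii) gives $B_L\le B_0+A\Lambda$. Together these yield

$$\Psi_0-\Psi_L\ge cm\,\psi(\Delta/n)-A\Lambda .$$

Suppose $\Delta/n\ge A_0\max\{\Lambda/m,\sqrt{\Lambda/m}\}$ with $A_0\ge1$. Then $m\psi(\Delta/n)\ge A_0\Lambda/3$, and a sufficiently large constant $A_0$ gives $\Psi_L\le\Psi_0-1$.

In the remaining case, which includes $\Delta\le0$, equation (1) gives $\Psi_L\le2B_L\le\Psi_*$. ∎

## 5. The Slow Network

This section proves Theorem 1(b).

### 5.1. Two Alternating Combs

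Let $N=\lfloor n/4\rfloor$. The tree $\mathcal T$ has a *spine*, the path

$$u_{-N},\dots,u_{-1},u_1,\dots,u_N,$$

and a *tooth* $v_j$ attached to each $u_j$. For an integer $R$ with $2\le R\le N/2$, let $\iota$ be the involution that exchanges

$$u_{\pm j}\leftrightarrow v_{\pm(j+R)}\qquad(1\le j\le N-R)$$

and fixes all other agents.

The network alternates between $\mathcal T$ and $\iota(\mathcal T)$ every $L\ge D$ steps. Every edge has weight $1/4$, and the remaining weight goes on the diagonal. In both trees, spine edges have delay $d\le\tau$ and tooth edges have delay $0$. We will have $L>d$.

Each link receives a single fixed delay. Indeed, when the image of a tooth edge under $\iota$ joins two $u$-vertices, their indices differ by $R\ge2$, so it is not a spine edge of $\mathcal T$. Hence the network is admissible.

In the coordinates of the current tree, the particle always walks on $\mathcal T$. At each switch, $\iota$ is applied to its position, or to its destination if it is in transit. The *height* $H$ is the absolute index of that vertex, and the *arm* is the sign of the index.

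Give a switch the sign $\xi=-1$ if it finds the particle at a tooth, and $\xi=+1$ otherwise. If $H\le N-R$, the switch changes $H$ by at least $R\xi$. A particle in transit is heading for the spine, so it is pushed outward. This is the bias that the delays create.

We first study the infinite comb, $N=\infty$, starting from states whose remaining transit time is at most $d$.

**Lemma 5.** There are $d\in\{1,\tau\}$, $L\ge\max\{D,d+1\}$ with $L\le Am(d+1)$, and $\beta\ge1/10$ with $\beta\asymp\Lambda$, such that the following holds. On the infinite comb, for every $R$ and every state just after a switch, the next three signs satisfy

$$\mathbb E\,e^{-\beta(\xi_1+\xi_2+\xi_3)}\le e^{-\beta/10}.\tag{6}$$

*Proof.* Let $\tau_0$ be a sufficiently large absolute constant.

**Bounded delays.** Suppose $\tau\le\tau_0$, and take $d=1$. From the first step after a switch until the next switch, the particle's type (spine, tooth or transit) is an aperiodic irreducible Markov chain. Its stationary law is $(2/5,2/5,1/5)$.

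Take $L=\max\{D,L_0\}$ for a large constant $L_0$. Each sign is then $-1$ with conditional probability at most $0.45$. Since $0.55e^{-0.1}+0.45e^{0.1}<0.995$, inequality (6) holds with $\beta=1/10$.

**Large delays.** Suppose $\tau>\tau_0$. Take

$$d=\tau,\qquad \nu=\tau+4,\qquad L=m\nu+\lfloor\nu/3\rfloor .$$

Call a maximal run of instants spent at agents a *spell*. Consecutive spells are separated by exactly $\tau$ instants. In the absence of a switch, the length of a spell is the absorption time of a fixed two-state chain, so it has an exponential tail. Its means from a spine vertex and from a tooth solve

$$e_u=1+\tfrac14e_u+\tfrac14e_v,\qquad e_v=1+\tfrac14e_u+\tfrac34e_v .$$

Thus $e_u=4$ and $e_v=8$.

Let $P_2$ be the probability that at least two of the three signs are $-1$. We show that $P_2\le e^{-c\Lambda}$, with $c$ independent of $\tau_0$. Taking $\beta=c\Lambda/4\ge1$ then bounds the left side of (6) by $e^{-\beta}+e^{3\beta}P_2\le2e^{-\beta}\le e^{-\beta/10}$.

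*Case 1: $m\ge\tau^2/\ln\tau$.* Here $\Lambda\le3\ln\tau$. After a switch, the particle reaches an agent with $t\ge L-\tau\ge\tau^3/\ln\tau$ steps left before the next switch.

The proof of Lemma 1 applies to the fixed infinite comb with $a=1/4$. With $b=\lceil\sqrt\tau\rceil$, it gives $p(t+j)\ge e^{-4}p(t)^2$ for $0\le j\le b$. These $b+1\le\tau$ instants meet at most one spell, so $\sum_{j=0}^bp(t+j)\le8$. Hence $p(t)\le A\tau^{-1/4}$, and $P_2\le A\tau^{-1/4}\le e^{-c\Lambda}$.

*Case 2: $m<\tau^2/\ln\tau$.* Here $\min\{\tau,\tau^2/m\}\ge\Lambda/3$. Suppose a switch at time $0$ finds the particle at an agent. We show that the next two switches are likely to find it in transit.

Take independent spell lengths $W_0,\dots,W_{2m}$. The first starts from the state just after the switch, $W_{m+1}$ starts from a tooth, and the others start from the spine. Put $Z_j=\sum_{i<j}(W_i-4)$. With these spell lengths, the transit following spell $j$ occupies the instants

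$$[\,j\nu+4+Z_{j+1},\ (j+1)\nu+Z_{j+1}).$$

If $|Z_{m+1}|\le\tau/4$, the interval for $j=m$ contains $L$. The switch at $L$ then turns the destination into a tooth, as the law of $W_{m+1}$ requires. If also $|Z_{2m+1}|\le\tau/4$, the interval for $j=2m$ contains $2L$. So the true process can be coupled to these variables and is in transit at both switches whenever both bounds hold.

Both sums have mean at most $8$ in absolute value. By Bernstein's inequality for independent subexponential variables, one of the bounds fails with probability at most $4\exp(-c\min\{\tau,\tau^2/m\})$. Applying this at the first and at the second of the three switches gives $P_2\le e^{-c\Lambda}$. ∎

### 5.2. Small Weights and Slow Consensus

Take $d,L,\beta$ from Lemma 5. A *block* consists of three stages together with the switches that end them. It contains at most $M\le Am$ departures along the spine. Set

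$$R=\big\lceil A_1\min\{m,\sqrt{m\Lambda}\}\big\rceil,\qquad \theta=\frac{\beta}{2R}.$$

Since $\ln\cosh2\theta\le2\min\{\theta,\theta^2\}$, a large constant $A_1$ ensures $R\ge2$ and

$$(\cosh2\theta)^M\le e^{\beta/20}.$$

By (1), $\theta\asymp\phi$. If $N<2R$, then $n\phi\le A\beta\le A\tau$ and Theorem 1(b) is trivial for large $c_2$. Assume $N\ge2R$.

On the infinite comb, each departure changes $H$ by at least a fair random sign. Let $\Sigma$ be the sum of these signs in a block. Then $\mathbb Ee^{-2\theta\Sigma}\le(\cosh2\theta)^M$. Cauchy–Schwarz and (6) give

$$\mathbb E\,e^{-\theta(H_{\rm end}-H_{\rm start})}\le\mathbb E\,e^{-\theta\Sigma-\theta R(\xi_1+\xi_2+\xi_3)}\le e^{-\beta/40}.\tag{7}$$

On the finite comb, put $V=\cosh(\theta(N-H))$. A departure multiplies $V$ in expectation by at most $\cosh\theta$, including at heights $1$ and $N$. A switch multiplies it by at most $e^{\theta R}=e^{\beta/2}$. So from any stopping time to any later time in the same block, $V$ grows in expectation by at most $e^{2\beta}$.

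If the height exceeds $N-R$ during a block, then $V\le e^{\beta/2}$ at the first such moment. This event contributes at most $e^{5\beta/2}$ to $\mathbb EV_{\rm end}$.

Outside this event, the particle moves as on the infinite comb. Using $V\le\frac12e^{\theta(N-H)}+\frac12$ and (7), we obtain

$$\mathbb EV_{\rm end}\le e^{-\beta/40}V_{\rm start}+2e^{5\beta/2}.$$

Since $\beta\ge1/10$, iteration gives $\limsup_k\mathbb EV_k\le Ae^{5\beta}$. Markov's inequality and $\beta,\theta\le A\tau$ yield

$$\limsup_k\mathbb P(H_k=1)\le\varepsilon_0:=e^{-cn\phi+A\tau}.\tag{8}$$

Agent $v_1$ is fixed by $\iota$, so it has height $1$ in both trees. Therefore $\limsup_ky_{k,v_1}\le n\varepsilon_0$.

It remains to bound $\sigma$. Let $P$ be the product of the augmented matrices over one period of $2L$ steps. By Theorem 1(a), it has a unique stationary law $\pi$. By symmetry, $\pi$ gives each arm probability $1/2$.

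Started from $\pi$, the particle has a periodic law, so (8) holds at every time. It can change arms only from height $1$. It therefore does so during a given period with probability at most $2L\varepsilon_0$.

Draw a starting state and a target independently from $\pi$. Let $J\ge0$ be the hitting time of the target under $P$. The two states lie in opposite arms with probability $1/2$, so

$$\mathbb EJ\ge\sum_{j\ge0}\big(\tfrac12-2jL\varepsilon_0\big)_+\ge\frac1{16L\varepsilon_0}.$$

Kemeny's eigentime identity for finite irreducible chains [16] states that

$$\mathbb EJ=\sum_{\lambda\ne1}\frac1{1-\lambda}.$$

Here the sum runs, with multiplicity, over the eigenvalues of $P$ restricted to the support of $\pi$. There are fewer than $n(\tau+1)$ terms, and each has $|\lambda|\le\sigma^{2L}\le\sigma$. Hence

$$1-\sigma\le16\,n(\tau+1)L\,\varepsilon_0 .$$

Finally, $L\le A(D+\tau)\le An^2\tau^2$, so both bounds are at most $\varepsilon_+$ for suitable $c_1,c_2$. ∎

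## 6. Conclusions and Future Works

On connected symmetric networks with weights bounded below and fixed reciprocal delays, one exponent $n\phi$ governs the worst case of augmented consensus and of constant-step DTAC-ADDOPT. The lower bounds apply to every larger class of networks, including directed ones. The matching guarantees use symmetry, reciprocity and connectivity at every step.

The constants in the exponent remain undetermined. Other open problems are the exponent for non-reciprocal delays, the exponent for graphs that are only jointly connected, and a refinement in terms of a prescribed spectral gap.
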